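# Ordering the Tests in Sequential Strategic Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who meets $k$ linear tests in $\mathbb R^d$ one at a time can zig-zag between them for much less than it costs to satisfy them together. We ask how much of this advantage survives when the firm chooses, randomizes or hides the order of its tests. No ordering scheme can make an agent pay more than twice the value of a simple convex program, her *hub cost*. Under Euclidean costs, the worst-case factor by which she can beat the hub cost is $\Theta(d\log(ek/d))$ against the best fixed order, $\widetilde\Theta(\sqrt d)$ against a random order that is announced, and $\Theta(d^{1/3})$ against a hidden order. Each lower bound is an explicit pipeline that defeats every scheme of the given type. Each upper bound is attained by a uniform shuffle.

## 1 Introduction

Hiring and admissions decisions are often made by a series of tests, and an applicant can prepare for each one separately. Cohen et al. [6], in work that forms Chapter 5 of Stangl's thesis [15], model this with linear classifiers and an agent who pays for the distance she moves her features. They show that passing two tests in sequence can be arbitrarily cheaper than passing them together. Their defense raises every threshold by the manipulation budget, so some qualified agents must manipulate or be rejected.

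That analysis treats the order of the tests as given and public. Reordering is an attractive defense because qualified agents pass in any order at no cost. It can also matter a great deal. Take an agent at the origin and $k/2$ copies of each of the tests $x_1/k+x_2\ge1$ and $x_1/k-x_2\ge1$. If the copies of each test are consecutive, she pays at most $3$. If they alternate, she pays at least $k/2$, while passing them all together costs $k$.

We determine how far the zig-zag attack can be pushed against a firm that orders its tests well.

**Our Contributions.** An agent can always ignore the order by moving to a *hub* and making a round trip from there to each test. This gives a benchmark $c_{hub}$, and her advantage over simultaneous testing splits as
$$\frac{c_{conj}}{\text{cost}}=\frac{c_{conj}}{c_{hub}}\cdot\frac{c_{hub}}{\text{cost}}.$$
The first factor depends only on the set of tests, and it accounts for the unbounded gap in [6, 15]. We call the second factor the *ordering gain*. Its worst-case value under Euclidean costs is as follows.

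| Order used by the firm | Ordering gain | Lower bound | Upper bound |
|---|---|---|---|
| Arbitrary | $\Theta(k)$ | Example above | Claim 2.3 |
| Best fixed order ($k>d\ge10$) | $\Theta(d\log(ek/d))$ | Theorem 3.3 | Theorem 4.1 |
| Random and announced | $\Omega(\sqrt d)$ and $O(\sqrt{d\log d})$ | Theorem 3.2 | Theorem 4.2 |
| Hidden | $\Theta(d^{1/3})$ | Theorem 3.1 | Theorem 4.4 |

In all our examples $c_{hub}=\Theta(c_{conj})$, so the whole zig-zag advantage is ordering gain. The fixed-order bound is tight for every norm. For announced orders a factor $\sqrt{\log d}$ remains open. It disappears if the order may be tailored to the agent, and for $\ell_\infty$ costs the answer is $\Theta(d)$.

**Related Work.** Randomizing or hiding a single classifier is studied in [4, 8]. Qiu and Shan [13] compare fixed-order, random-order and simultaneous procedures when the firm also designs the tests, mainly for two tests. Here the tests are given, and we study the dependence on $k$ and $d$.

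The closest quantitative results concern convex body chasing. An online agent can stay within a factor $O(\min\{d,\sqrt{d\log k}\})$ of an informed agent facing the *same* order [2, 14], and $\Omega(\sqrt d)$ is necessary when the set of requests is unknown [7]. In our setting the set is known, and different orders must be compared. The proof of Theorem 4.2 uses Sellke's conjugate work function and functional Steiner point [14], which build on [5]. We add a leave-one-out step to handle permutations, and Helly's theorem to replace $\log k$ by $\log d$.

Theorem 4.1 adapts the $\varepsilon$-net argument of [9]. The set system behind Theorem 3.3 is due to Pach and Tardos [12], and disjoint copies were used to raise the dimension in [10]. Lemma 7.2 uses ridge leverage scores [1].

## 2 Our Model

Agents are points $x\in\mathbb R^d$. The firm has $k$ tests $h_i(x)=\mathbb 1[w_i^\top x\ge b_i]$, with $w_i\ne0$, whose positive regions have a common point. Moving from $x$ to $x'$ costs $\|x-x'\|$. The norm is Euclidean unless stated otherwise, and $\|\cdot\|_*$ is its dual. The distance from $z$ to the positive region of test $i$ is
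$$\delta_i(z)=(b_i-w_i^\top z)_+/\|w_i\|_*.$$

A path *passes* a sequence $A$ of tests if it visits their positive regions in order. Let $c_A(x)$ be the least length of such a path starting at $x$. Let $c_{conj}(x)$ be the distance from $x$ to the intersection of all $k$ positive regions.

**Definition 2.1 (Ordering Schemes).** A scheme gives each test exactly once. The agent knows the tests and the scheme.

- A *fixed* scheme uses one public permutation $\sigma$ for all agents.
- An *announced* scheme draws a random permutation and shows it to the agent before she moves.
- A *hidden* scheme reveals the tests one at a time. The agent moves to pass each test after seeing it and before seeing the next.

The agent's *cost* is the least expected length of a strategy that always passes every test.

**Definition 2.2 (Hub Cost).** Let
$$c_{hub}(x)=\min_z\Big\{\|z-x\|+\sum_{i=1}^k\delta_i(z)\Big\}.$$
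The *ordering gain* of an agent with positive cost is $c_{hub}(x)$ divided by her cost.

**Claim 2.3.** *In any norm, $c_{hub}(x)\le c_{conj}(x)$, and the cost under every scheme lies between $c_{hub}(x)/k$ and $2c_{hub}(x)$.*

*Proof.* For the first inequality, take $z$ in the intersection. For the second, take $z=x$ and note that every passing path has length at least $\max_i\delta_i(x)$. For the third, the agent moves to the minimizing $z$ and makes a round trip to each test. $\square$

## 3 Zig-Zag Strategies That Survive Reordering

We begin with the strongest firm and then restrict it.

### 3.1 Hidden Orders

Even when the order is hidden, the agent learns which tests will not return. She can wait until enough tests have gone by, and then fail those in order to satisfy all the others cheaply.

**Theorem 3.1.** *For every $d\ge2$ there are $d$ tests and an agent with $c_{hub}=c_{conj}=d$ whose cost is at most $9d^{2/3}$ under every scheme. This holds even if the firm watches her moves and chooses each test adaptively.*

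*Proof.* Let $\bar x$ be the mean of the coordinates of $x$. Test $j$ is
$$x_j-\bar x+\bar x/\sqrt d\ge1,$$
and the agent starts at $0$. Each normal vector has norm at most $1$, so
$$\sum_j\delta_j(z)\ge d-\sqrt d\,\bar z\ge d-\|z\|.$$
Hence $c_{hub}\ge d$. The point $\sqrt d\,(1,\dots,1)$ passes every test, so $c_{conj}\le d$.

Let $m=\lceil d^{2/3}\rceil$. During the first $m$ stages, the agent answers test $j$ by moving to $2e_j$, paying at most $3$ per stage. She then moves to the point whose coordinates are $-(d-m)/m$ on the tests already seen and $1$ on the others. This point has mean zero, so it passes all remaining tests. Its squared norm is $d(d-m)/m\le d^{4/3}$. Her total cost is at most $3m+2+d^{2/3}\le9d^{2/3}$. $\square$

### 3.2 Announced Orders

With many copies of each test, waiting no longer helps. An agent who sees the order, however, can pass about $d/2$ tests with each move.

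**Theorem 3.2.** *Let $d\ge2$, let $n=2\lfloor d/2\rfloor$, and let the cost be the $\ell_p$ norm with $1\le p\le\infty$. There are $k=16n^2$ tests and an agent with $c_{conj}=k$ such that:*

1. *her cost under a hidden uniformly random order is at least $k/64$;*
2. *every permutation $\sigma$ has $c_\sigma\le4k/n^{1-1/p}$.*

By Claim 2.3, her hub cost is at least $k/128$. Every announced scheme therefore leaves her an ordering gain of $\Omega(\sqrt d)$ for Euclidean costs and $\Omega(d)$ for $\ell_\infty$ costs.

### 3.3 Fixed Orders

A fixed order must serve all agents at once. We construct tests that push one feature either up or down, with the other features deciding which tests are binding for a given agent. Whatever the order, some agent meets all her binding tests of one kind before any of the other kind.

**Theorem 3.3.** *Let $k\ge d\ge10$ and fix any norm. There are $k$ tests, a finite set $U$ of agents, and a number $m\ge d\ln(ek/d)/306$ such that:*

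1. *every $x\in U$ has $c_{conj}(x)\le m$ and $\mathbb E_\sigma c_\sigma(x)\ge m/16$ for a uniformly random $\sigma$;*
2. *for every permutation $\sigma$, some $x\in U$ has $c_\sigma(x)\le3$.*

Thus an announced shuffle holds every agent in $U$ to a constant zig-zag advantage, while every fixed order gives one of them an ordering gain of at least $m/96$. Theorems 3.2 and 3.3 are proved in Section 6.

## 4 Shuffling as a Defense

The firm can match these examples without looking at its tests. In this section expectations are over a uniformly random permutation. The proofs are in Section 7.

**Theorem 4.1 (Fixed Order).** *Fix any norm, and let $k\ge D=d+1$. With probability at least $1-k^{-2}$, a uniformly random $\sigma$ satisfies*
$$c_{hub}(x)\le21\,D\ln(ek/D)\;c_\sigma(x)\qquad\text{for all }x\in\mathbb R^d.$$

Drawing a fresh order for each agent removes the dependence on $k$.

**Theorem 4.2 (Announced Order).** *In any norm, every agent satisfies $c_{hub}(x)\le(4d+7)\,\mathbb E_\sigma c_\sigma(x)$. In the Euclidean norm,*
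$$c_{hub}(x)\le63\sqrt{d\ln(4d+4)}\;\mathbb E_\sigma c_\sigma(x).$$

Suppose next that the order may depend on the agent. The *Steinitz constant* $S_d$ is the least number such that every finite zero-sum family in the dual unit ball can be ordered with all partial sums of dual norm at most $S_d$.

**Proposition 4.3 (Tailored Order).** *For every agent $x$ there is a permutation $\sigma$ with $c_{hub}(x)\le2S_d\,c_\sigma(x)$.*

A recent preprint [11] proves $S_d=O(\sqrt d)$ for the Euclidean norm. With that result, the Euclidean case of Theorem 3.2 is optimal up to a constant for tailored orders. None of our other results depends on [11].

**Theorem 4.4 (Hidden Order).** *Under a hidden uniformly random order with Euclidean costs, every agent $x$ has cost at least $c_{hub}(x)/(512\,d^{1/3})$.*

## 5 Discussion

Theorems 3.3 and 4.1 bear on the no-false-positive objective of [6, 15], which constrains every unqualified agent. Suppose some scheme makes each agent in a given set pay more than $\tau$. Then one fixed order stops all of them at a budget of $\Omega(\tau/(d\log(ek/d)))$, and this loss is unavoidable. Redrawing the order for each applicant improves the factor to about $\sqrt d$ in expectation, while keeping the process fully transparent.

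We leave three questions open. The first is whether the factor $\sqrt{\log d}$ in Theorem 4.2 is needed. The second is the smallest dimension in which fixed orders must lose a factor growing with $k$. The third is how the hidden uniform shuffle compares with the best adaptive scheme on a given instance. Theorem 4.4 bounds that ratio by $O(d^{1/3})$, but Theorem 3.1 shows tightness only relative to the hub cost.

## 6 Proofs of Section 3

### 6.1 Proof of Theorem 3.2

Let $r=16n$, $k=rn$ and $\eta=n^{1/p}/k$. Write $\bar x$ for the mean of the first $n$ coordinates, so that $\eta\bar x\le\|x\|_p/k$. For each $j\le n$, the firm has $r$ copies of the test of *type* $j$,
$$x_j-\bar x+\eta\bar x\ge1.$$
The agent starts at $0$. Averaging over $j$ shows that a point passing all tests has $\eta\bar x\ge1$, and hence norm at least $k$. Setting the first $n$ coordinates to $1/\eta$ attains this bound, so $c_{conj}=k$.

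*Part 2.* Cut $\sigma$ into $2r$ blocks of $n/2$ consecutive tests. For each block, choose a vector in $\{\pm1\}^n$ with mean zero that equals $+1$ on the types in the block. This vector passes the whole block. Each move costs at most $2n^{1/p}$, for a total of at most $4rn^{1/p}=4k/n^{1-1/p}$.

*Part 1.* Fix a strategy. If it reaches norm $k/2$ with probability at least $1/4$, its expected length is at least $k/8$. So assume that it does not.

The number of copies of a given type in the second half of the order is hypergeometric, with mean $r/2$ and variance at most $r/4$. By Chebyshev's inequality and a union bound, every type has at least $r/4$ copies there, except with probability $4n/r=1/4$.

Call a stage *good* if, when it begins, every type has at least $r/4$ unused copies and the agent's position $z$ has norm below $k/2$. Each of the first $k/2$ stages is good with probability at least $1/2$.

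Condition on a history that makes the current stage good. Each type comes next with probability at least $1/(4n)$. Each normal vector has $\ell_1$ norm at most $2$, so the distances to the $n$ types sum to at least $\frac n2(1-\eta\bar z)\ge n/4$. The expected cost of the stage is therefore at least $1/16$. The expected total is at least $\frac k2\cdot\frac12\cdot\frac1{16}=k/64$. $\square$

### 6.2 Proof of Theorem 3.3

We first prove the properties of the Pach–Tardos set system that we need.

**Lemma 6.1.** *For integers $g,\ell\ge1$ there are a set $E$ of size $g\ell3^\ell$, a family $\mathcal S$ of subsets of $E$, and vectors $\zeta_e,\xi_S\in\mathbb R^{4g}$ for $e\in E$ and $S\in\mathcal S$, such that:*

1. *$\zeta_e^\top\xi_S\in[0,\frac12]$ if $e\in S$, and $\zeta_e^\top\xi_S\ge2$ otherwise;*
2. *every $A\subseteq E$ contains some $S\in\mathcal S$ with $|S|\ge|A|/3^{\ell+1}$.*

*Proof.* It suffices to treat $g=1$. For general $g$, take disjoint copies on disjoint blocks of coordinates, and let $\mathcal S$ consist of the unions of one set from each copy.

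Let $E=[\ell]\times\{0,1,2\}^\ell$. For words $p,q\in\{0,1,2\}^\ell$, put
$$S(p,q)=\{(j,u):u_1\cdots u_j=p_1\cdots p_j\ \text{ and }\ u_j\cdots u_\ell=q_j\cdots q_\ell\}.$$

For the first property, let $\alpha$ be the integer with base-3 expansion $p$, and let $\beta$ be the integer whose expansion is $q$ reversed. Then $e\in S(p,q)$ exactly when $\alpha^-\le\alpha\le\alpha^+$ and $\beta^-\le\beta\le\beta^+$, for four integers depending only on $e$. Take
$$\xi_S=(16^{\alpha},16^{-\alpha},16^{\beta},16^{-\beta}),\qquad \zeta_e=\tfrac18\big(16^{-\alpha^+},16^{\alpha^-},16^{-\beta^+},16^{\beta^-}\big).$$
If $e\in S$, all four terms of the inner product are at most $1/8$. Otherwise one of them is at least $2$.

For the second property, let $A_j=\{u:(j,u)\in A\}$. Partition the words into triples that agree outside position $j$, and define a bijection $T_j$ as follows. On a triple that meets $A_j$, it fixes one member of $A_j$ and swaps the other two words. On every other triple it is a 3-cycle. Thus $T_j$ changes only position $j$, and it has at least $|A_j|/3$ fixed points, all in $A_j$.

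Draw $q$ uniformly, and set $u^0=q$, $u^j=T_j(u^{j-1})$ and $p=u^\ell$. Then $u^{j-1}=p_1\cdots p_{j-1}q_j\cdots q_\ell$. So $S(p,q)$ has an element with first entry $j$ exactly when $T_j$ fixes $u^{j-1}$, and that element is $(j,u^{j-1})\in A$. Hence $S(p,q)\subseteq A$ always. Each $u^{j-1}$ is uniform, so
$$\mathbb E|S(p,q)|\ge\sum_j\frac{|A_j|}{3^{\ell+1}}=\frac{|A|}{3^{\ell+1}}.\qquad\square$$

*Parameters.* Let $g=\lfloor(d-2)/8\rfloor\ge d/17$. Let $\ell\ge1$ be the largest integer with $2g\ell3^\ell\le k$. By maximality $k<d\,6^\ell$, so $\ln(ek/d)\le3\ell$. Set $m=g\ell/6\ge d\ln(ek/d)/306$.

*Tests and agents.* By Auerbach's lemma, there is a basis in which every basis vector and every coordinate functional has norm $1$. Name $8g+2$ of the coordinates $y,s\in\mathbb R$ and $v^+,v^-\in\mathbb R^{4g}$. Choose $\varepsilon>0$ with $\varepsilon m\|\zeta_e\|_1\le1$ for all $e$. For each $e\in E$ there are two *main* tests,
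$$(e,+):\ \ y+\frac sm+\varepsilon\,\zeta_e^\top v^+\ge1,\qquad (e,-):\ \ -y+\frac sm+\varepsilon\,\zeta_e^\top v^-\ge1.$$
Add copies of the test $s\ge-1$ until there are $k$ tests.

For each pair $S^+,S^-\in\mathcal S$ of sets of size at least $m$, the set $U$ contains the agent with $v^\pm=\xi_{S^\pm}/\varepsilon$ and all other coordinates zero. Call $(e,\pm)$ *binding* for her if $e\in S^\pm$. Raising $s$ to $m$ passes every test, so $c_{conj}\le m$.

*Part 2.* Fix $\sigma$, and split the $2|E|$ main tests into an earlier and a later half. One sign, say $+$, occurs at least $|E|/2$ times in the earlier half. The sign $-$ then occurs at least $|E|/2$ times in the later half.

By Lemma 6.1, some agent in $U$ has all her binding $+$ tests in the earlier half and all her binding $-$ tests in the later half. She moves to $y=1$ for the earlier half and to $y=-1$ for the later half, at total cost $3$. She passes every non-binding main test because its third term is at least $2$.

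*Part 1.* Fix $x\in U$ and select $m'=\lceil m\rceil$ of her binding tests of each sign. Let $N\le2m'$ be the number of sign changes among these tests in the order $\sigma$. Each of the $2m'-1$ adjacent pairs has opposite signs with probability $m'/(2m'-1)$, so $\mathbb EN=m'$.

Along a path of length at most $m/8$, the second and third terms of a main test each change by at most $1/8$. Such a path must therefore have $y\ge1/4$ at each binding $+$ test and $y\le-1/4$ at each binding $-$ test. Hence
$$c_\sigma(x)\ge\min\Big\{\frac m8,\frac N2\Big\}\ge\frac m8\cdot\frac N{2m'},$$
and $\mathbb E_\sigma c_\sigma(x)\ge m/16$. $\square$

## 7 Proofs of Section 4

Scale the tests so that $\|w_i\|_*=1$. When convenient, we generate $\sigma$ by sorting independent uniform arrival times $t_1,\dots,t_k\in[0,1)$. From Section 7.2 on, we translate the agent to the origin and omit $x$ from the notation.

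### 7.1 Proof of Theorem 4.1

*Every short path supplies a hub.* Fix $x$ and an optimal path, of length $c=c_\sigma(x)$. If $c=0$ then $c_{hub}(x)=0$, so assume $c>0$. Let $y_i$ be the point at which the path passes test $i$. Joining these points cyclically in the order $\sigma$ gives a loop of length $\Lambda\le2c$.

Let $\ell_i$ be the distance along the loop from its first point to $y_i$. Choose $s$ to maximize $\ell_s-\Lambda t_s$. Then $\ell_i-\ell_s\le\Lambda(t_i-t_s)$ for every $i$. Adding $\Lambda$ to both sides when $t_i<t_s$ shows that the forward distance along the loop from $y_s$ to $y_i$ is at most $\Lambda\{t_i-t_s\}$, where $\{\cdot\}$ is the fractional part.

Put $a_i=\delta_i(y_s)/(2c)$. Using $y_s$ as the hub, we obtain
$$a_i\le\{t_i-t_s\}\ \text{ for all }i,\qquad c_{hub}(x)\le c\Big(1+2\sum_ia_i\Big).\tag{1}$$
The vector $a$ lies in
$$\mathcal C=[0,1]^k\cap\Big\{\big((\beta b_i-w_i^\top z)_+\big)_{i\le k}:(\beta,z)\in\mathbb R^{D}\Big\},$$
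a set that depends on neither $x$ nor $\sigma$.

*A union bound over $\mathcal C$.* Let $R=10D\ln(ek/D)$. Since $1+2R\le21D\ln(ek/D)$, it suffices to bound by $k^{-2}$ the probability that some $s$ and some $a\in\mathcal C$ with $\sum_ia_i\ge R$ satisfy the first part of (1). No such $a$ exists if $R>k$, so assume $R\le k$.

Round each $a_i$ down to a multiple $a_i'$ of $\gamma=R/(2k)$. Then $\sum_ia_i'\ge R/2$. The vector $a'$ is determined by which of the inequalities
$$\beta b_i-w_i^\top z\ge j\gamma\qquad(i\le k,\ 1\le j\le1/\gamma)$$
hold. These are at most $N=2k^2/R$ halfspaces in $\mathbb R^D$, and $N\ge D$. By the standard count of sign patterns, there are at most $(eN/D)^D\le(ek/D)^{2D}$ possible vectors $a'$.

For fixed $s$, the variables $\{t_i-t_s\}$ with $i\ne s$ are independent and uniform, and the one with $i=s$ is zero. So a fixed pair $(s,a')$ satisfies $a_i'\le\{t_i-t_s\}$ for all $i$ with probability at most
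$$\prod_i(1-a_i')\le e^{-R/2}=(ek/D)^{-5D}.$$
Summing over all pairs gives at most $k(ek/D)^{-3D}$. This is at most $k^{-2}$, because $(ek/D)^D\ge k$. $\square$

### 7.2 Proof of Theorem 4.2

Let $K=\{\theta:\|\theta\|_*\le\frac12\}$, and write $\partial_w$ for the directional derivative.

**Lemma 7.1.** *There is an even function $\omega\ge0$, supported on $K$, with the following property. For every set $W$ of at most $d+1$ vectors of dual norm $1$, some Lipschitz probability density $\psi$ supported on $K$ satisfies $|\partial_w\psi|\le\omega$ almost everywhere for all $w\in W$. The mass $L=\int\omega$ can be taken to be $2(d+1)$ in any norm, and $30\sqrt{d\ln(4d+4)}$ in the Euclidean norm.*

*Proof.* We work on the dual unit ball $B$. Rescaling to $K$ doubles the mass.

In any norm, let $\psi(\theta)=\frac{d+1}{\operatorname{vol}B}(1-\|\theta\|_*)_+$ and $\omega=\frac{d+1}{\operatorname{vol}B}\mathbb 1_B$. The mass is $d+1$.

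In the Euclidean norm, let $q_j(\theta)=(1-\|\theta\|^2)^j\,\mathbb 1_B(\theta)$ and $I_j=\int q_j$. The beta integral gives $I_{d-1}=\frac32I_d$. Put $a=\sqrt{\ln(4d+4)/d}$ and
$$\chi(\theta)=\min\Big\{1,\Big(2-\max_{w\in W}|w^\top\theta|/a\Big)_+\Big\}.$$
The density $q_d/I_d$ is the marginal on $d$ coordinates of the uniform distribution on the unit sphere of $\mathbb R^{3d+2}$. On the unit sphere of $\mathbb R^N$, the cap $\{w^\top\theta>a\}$ has measure at most $e^{-Na^2/2}$ [3]. So under this density, $\chi=1$ except with probability at most $2(d+1)e^{-da^2}=\frac12$. Hence $\int\chi q_d\ge I_d/2$.

The function $\chi$ is $1/a$-Lipschitz, and $|w^\top\theta|\le2a$ on its support for every $w\in W$. Therefore
$$|\partial_w(\chi q_d)|\le q_d/a+4da\,q_{d-1}\le5da\,q_{d-1}.$$
Take $\psi=\chi q_d/\int\chi q_d$ and $\omega=10da\,q_{d-1}/I_d$. This $\omega$ does not depend on $W$, and its mass is $15da$. $\square$

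*A potential.* For a sequence $A$ of distinct tests and $\theta\in K$, let
$$f_A(\theta)=\min\{\text{length}+\theta^\top(\text{endpoint})\},$$
where the minimum is over paths from the origin that pass $A$. The objective lies between $\frac12$ and $\frac32$ times the length. So a minimizing path has length at most $3c_A$. It also stops as soon as it has passed its last test. This gives three facts.

- The function $f_A$ is concave and Lipschitz. At almost every $\theta$, its gradient is the endpoint of a minimizing path. In particular $\|\nabla f_A\|\le3c_A$, and $w_i^\top\nabla f_A\ge b_i$ if $A$ ends with test $i$.
- If $A'$ is a subsequence of $A$, then $0\le f_{A'}\le f_A$.
- The potential $\Phi(A)=\int f_A\,\omega$ is at most $Lc_A$. Indeed, $f_A(\theta)\le c_A+\theta^\top y$ for the endpoint $y$ of a shortest path, and $\omega$ is even.

*Every sequence supplies a hub.* Let $A^{-i}$ be $A$ with test $i$ deleted if it is present. Let $A^{+i}$ be $A^{-i}$ followed by test $i$. Both $f_A$ and $f_{A^{+i}}$ dominate $f_{A^{-i}}$, so
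$$\int|f_{A^{+i}}-f_A|\,\omega\ \le\ \rho_i(A):=\Phi(A^{+i})+\Phi(A)-2\Phi(A^{-i}).$$

Given at most $d+1$ tests, apply Lemma 7.1 to their normals, and let $z=\int\psi\,\nabla f_A$. Then $\|z\|\le3c_A$. For each of these tests, integration by parts gives
$$b_i-w_i^\top z\le\int\psi\,\partial_{w_i}(f_{A^{+i}}-f_A)=-\int(f_{A^{+i}}-f_A)\,\partial_{w_i}\psi\le\rho_i(A).$$
Thus any $d+1$ or fewer of the convex sets $\{z:\|z\|\le3c_A,\ \delta_i(z)\le\rho_i(A)\}$ have a common point. By Helly's theorem, all $k$ of them do. For every $A$, therefore,
$$c_{hub}\le3c_A+\sum_{i=1}^k\rho_i(A).\tag{2}$$

*Averaging.* Let $A_j$ consist of the first $j$ tests of $\sigma$, and let $\phi_j=\mathbb E\,\Phi(A_j)$. The sequence $\phi_j$ is nonnegative and nondecreasing.

If $i$ is uniform outside $A_j$, then $A_j^{-i}=A_j$, and $A_j^{+i}$ is distributed as $A_{j+1}$. If $i$ is uniform inside $A_j$, then $A_j^{-i}$ is distributed as $A_{j-1}$, and $A_j^{+i}$ as $A_j$. Hence
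$$\mathbb E\sum_i\rho_i(A_j)=(k-j)(\phi_{j+1}-\phi_j)+2j(\phi_j-\phi_{j-1}),$$
where terms with coefficient zero are omitted. Average (2) over $\sigma$ and over $j=0,\dots,k$. The increment $\phi_{j+1}-\phi_j$ receives the coefficient $(k+j+2)/(k+1)\le2$. So
$$c_{hub}\le3\,\mathbb Ec_\sigma+2\phi_k\le(3+2L)\,\mathbb Ec_\sigma.$$
The two values of $L$ give the two bounds. $\square$

### 7.3 Proof of Proposition 4.3

For $R>0$, let $z^\circ$ minimize $R\|z\|+\sum_i\delta_i(z)$. The subgradient optimality condition provides numbers $\mu_i\in[0,1]$ such that, with $v_i=\mu_iw_i$ and $u=\sum_iv_i$,
$$\|u\|_*\le R,\qquad u^\top z^\circ=R\|z^\circ\|,\qquad \mu_ib_i-v_i^\top z^\circ=\delta_i(z^\circ).\tag{3}$$

Take $R=1$. Then (3) gives $\sum_i\mu_ib_i=c_{hub}$. Order the zero-sum family $-u,v_1,\dots,v_k$ so that all partial sums have dual norm at most $S_d$. Every cyclically consecutive run then has a sum of dual norm at most $2S_d$. Let $\sigma$ list the tests in this cyclic order, starting just after $-u$.

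If $0=x^{(0)},x^{(1)},\dots,x^{(k)}$ is a best response to $\sigma$, then
$$c_{hub}\le\sum_tv_{\sigma(t)}^\top x^{(t)}=\sum_t\Big(\sum_{s\ge t}v_{\sigma(s)}\Big)^{\!\top}\big(x^{(t)}-x^{(t-1)}\big)\le2S_d\,c_\sigma.\qquad\square$$

### 7.4 Proof of Theorem 4.4

Let $t_0=\frac18d^{-1/3}$. We show that the certificate (3) can be repaired after a $t_0$ fraction of the tests has gone by.

**Lemma 7.2.** *Let $v_1,\dots,v_k$ lie in the Euclidean unit ball of $\mathbb R^d$. Let $T$ contain each index independently with probability $t\le t_0$. There are weights depending on $T$, with $\lambda_i=0$ on $T$ and $\lambda_i\in[\frac12,2]$ elsewhere, such that*
$$\mathbb E\Big\|\sum_i(\lambda_i-1)v_i\Big\|\le4d^{1/3}.$$

*Proof.* Put $\nu=t/(1-t)\le\frac14d^{-1/3}$. Let $\xi_i=1$ for $i\in T$ and $\xi_i=-\nu$ otherwise. These variables are independent, with mean $0$ and variance $\nu$.

Let $V$ be the matrix with columns $v_i$, and let
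$$M=V^\top(VV^\top+4I)^{-1}V.$$
Then $0\preceq M\preceq I$ and $M$ has rank at most $d$. Consequently $\operatorname{tr}M\le d$ and $\sum_iM_{ij}^2\le M_{jj}$. Also $|M_{ij}|\le\frac14$.

Let $\epsilon_j=\sum_{i\ne j}M_{ji}\xi_i$, and let $\bar\epsilon_j$ be $\epsilon_j$ clipped to $[-\frac12,\frac12]$. Define $\lambda_j=(1-\xi_j)(1+\bar\epsilon_j)$. These weights have the required range.

*The error without clipping.* Writing $\Delta$ for the diagonal part of $M$,
$$\sum_j\big[(1-\xi_j)(1+\epsilon_j)-1\big]v_j=-V(I-M)\xi-V\Delta\xi-\sum_{i<j}\xi_i\xi_jM_{ij}(v_i+v_j).$$
The squared singular values of $V(I-M)$ are $16s/(s+4)^2\le1$, where $s$ ranges over the $d$ eigenvalues of $VV^\top$. Also $\|V\Delta\|_F^2\le\sum_jM_{jj}^2\le d$. So the first two terms each have second moment at most $\nu d$.

The products $\xi_i\xi_j$ with $i<j$ are orthogonal, so the third term has second moment at most $2\nu^2d\le\nu d$. The expected norm of the whole sum is therefore at most $3\sqrt{\nu d}\le\frac32d^{1/3}$.

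*The error from clipping.* Let $X$ be a sum of independent mean-zero variables, each bounded by $1$ in absolute value, with total variance $s$. We claim that $\mathbb E(X-2)_+\le s^2$.

For $s\ge1/e$ this follows from $(y-2)_+\le y^2/8$. For $0<s<1/e$, put $\kappa=\ln(1/s)>1$. Bennett's moment bound gives $\mathbb Ee^{\kappa X}\le\exp(se^\kappa)=e$. Since $y_+\le e^{\kappa y}/(e\kappa)$, we get $\mathbb E(X-2)_+\le s^2/\kappa\le s^2$.

Apply this to $X=\pm4\epsilon_j$, whose variance is at most $16\nu M_{jj}$. We obtain
$$\mathbb E|\epsilon_j-\bar\epsilon_j|\le128\nu^2M_{jj}^2\le32\nu^2M_{jj}.$$
The factor $1-\xi_j$ is nonnegative, has mean $1$, and is independent of $\epsilon_j$. So clipping adds at most $32\nu^2d\le2d^{1/3}$ to the expected norm. $\square$

*The remaining tests are still expensive.* Apply (3) with $R=32d^{1/3}$, and let $F=\sum_i\delta_i(z^\circ)$. Since $R\ge1$, we have $F+R\|z^\circ\|\ge c_{hub}$.

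Fix $t\le t_0$ and let $T=\{i:t_i<t\}$. Take the weights from Lemma 7.2, and put $r=\sum_i(\lambda_i-1)v_i$. By Markov's inequality, each of the events
$$\|r\|\le R/2,\qquad \sum_{i\notin T}\delta_i(z^\circ)\ge F/2$$
has probability at least $3/4$. When both hold, every $z$ satisfies
$$\begin{aligned}
2\sum_{i\notin T}\delta_i(z)&\ge\sum_i\lambda_i(\mu_ib_i-v_i^\top z)\\
&=\sum_i\lambda_i\delta_i(z^\circ)+(u+r)^\top(z^\circ-z)\\
&\ge\frac F4+\frac R2\|z^\circ\|-\frac{3R}2\|z\|\\
&\ge\frac{c_{hub}}4-48d^{1/3}\|z\|.
\end{aligned}\tag{4}$$

*Bounding a strategy.* Fix a strategy with expected length $c$. Let $z(t)$ be the position at which the agent awaits the next test after passing those with $t_i<t$, or her final position if none remain. Then $\mathbb E\|z(t)\|\le c$. Inequality (4) holds with probability at least $1/2$, so for $t\le t_0$,
$$48d^{1/3}c+2\,\mathbb E\sum_{i:\,t_i\ge t}\delta_i(z(t))\ge\frac{c_{hub}}8.\tag{5}$$

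Passing test $i$ costs at least $\delta_i(z(t_i))$. Apart from the agent's own randomness, $z(t)$ depends only on the arrivals before time $t$. It therefore has the same law given $t_i=t$ as given $t_i\ge t$. Hence
$$c\ge\sum_i\int_0^1\mathbb E\big[\delta_i(z(t))\mid t_i\ge t\big]\,dt\ge\int_0^{t_0}\mathbb E\sum_{i:\,t_i\ge t}\delta_i(z(t))\,dt.$$
Averaging (5) over $t\in[0,t_0]$ now gives
$$\frac{c_{hub}}8\le48d^{1/3}c+\frac{2c}{t_0}=64d^{1/3}c.\qquad\square$$
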